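# A Short Proof of the RIS-DA Guarantee for Distance-Aware Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**—In distance-aware influence maximization, we select $k$ seeds in a network whose $n$ users are weighted by their distance from a query location. The RIS-DA index of Wang, Zhang, Zhang and Lin answers any fixed query in a bounded region, under the independent cascade model, with a $1-1/e-\epsilon$ approximation with probability at least $1-\delta$. The existing analysis divides the error between the optimal set and the returned set, applies a different Chernoff bound to each, and balances the two. We give a proof without these steps. The greedy output always makes one explicit product over the samples at least $1$, while for each poor seed set that product has exponentially small expectation. Markov's inequality is the only tail bound needed. The proof covers the unchanged algorithm with its original constants. It also shows that, for a fixed query with weights at most $c$ and optimum $OPT$, a sample of size $2(1-1/e)\,nc\ln\big(\binom nk/\delta\big)/(\epsilon^2\,OPT)$ suffices, which is below the original bound.

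**Index Terms**—Influence maximization, distance-aware, reverse influence sampling, greedy algorithm, sample size

## 1 Introduction

A business that advertises through a social network cares most about the users who live near it. Wang et al. [1] model this by adding distance-dependent weights to the influence maximization problem of Kempe et al. [2]. Their main result concerns RIS-DA, an index of reverse reachable sets [3] that is built before the location is known. For any given query, the greedy algorithm on a prefix of the index is $(1-1/e-\epsilon)$-approximate with probability at least $1-\delta$ [1, Lemma 9].

**Motivation.** The proof in [1] follows the analysis of IMM by Tang et al. [4], which is the simplest argument we know that reaches this sample size. It shows that the optimal set is not underestimated, and separately that no poor set is overestimated. Each step receives its own share of $\epsilon$ and $\delta$, and a third step makes the two sample sizes agree. Yet the greedy algorithm fails only when a poor set looks good *relative to* the optimal set. This is a single event, and it should need a single estimate.

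**Challenges.** The obvious single estimate loses a constant factor, so it does not prove the theorem for the number of samples that RIS-DA stores. The following calculation is only motivation and is not used in the proofs.

**Example 1.** *Let $\gamma=1-1/e$ and take unit weights. Let $x$ and $y$ indicate that a sample is covered by a candidate set and by the optimal set, with means $\gamma\mu$ and $\mu$. Then*
$$\mathbb E[(x-\gamma y)^2]=\gamma(1+\gamma)\mu-2\gamma\,\mathbb E[xy].$$
*The sample size of RIS-DA corresponds to a second moment of about $\gamma\mu$, which is exceeded if the two sets cover disjoint samples. However, the greedy set covers at least as much as it leaves uncovered of the optimal set. This suggests $\mathbb E[xy]\ge\mu/e$, which brings the second moment below $\gamma\mu$.*

We turn this observation into one deterministic inequality, Lemma 2.

**Contributions.** We work under the independent cascade model, and each probability statement concerns one fixed query.

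- We prove the sample size bound using one application of Markov's inequality per poor seed set. The resulting bound is smaller than that of [1], [4] (Theorem 1).
- We deduce the full RIS-DA guarantee on a compact query region, with exponentially decaying weights and the original pivot lower bound (Theorem 2). No lemma of [1] and no Chernoff bound is assumed, and the greedy guarantee is also proved.

**Roadmap.** Section 2 defines the problem and the index. Section 3 analyzes the sample size, and Section 4 proves the guarantee of the index. Section 5 compares the proofs and records a by-product. Section 6 discusses related work, and Section 7 concludes.

## 2 Background

Throughout, $\gamma=1-1/e$, and a *$k$-set* is a set of $k$ nodes.

### 2.1 Problem Definition

Let $\mathcal G=(V,E)$ be a directed graph with $n$ nodes, each located in the plane. In the independent cascade model, a random graph $g$ keeps each edge independently with a given probability, and a seed set activates the nodes it reaches in $g$, including the seeds.

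A *query* is a pair $(q,k)$, where $q$ lies in a compact region $Q$ and $1\le k\le k_{\max}\le n$. Node $v$ has weight $w(v,q)=ce^{-\alpha d(v,q)}$, where $c>0$, $\alpha\ge0$ and $d$ is Euclidean distance. Define
$$I_q(S)=\sum_{v\in V}w(v,q)\Pr[S\text{ reaches }v\text{ in }g],\qquad OPT_q^k=\max_{|S|=k}I_q(S)>0 .$$

### 2.2 Preliminary

#### 2.2.1 RIS Model

A *sample* consists of a uniformly random node $v_i$ and the set $R_i$ of nodes that reach $v_i$ in an independent copy of $g$. For a fixed location $q$, put
$$w_i=w(v_i,q)/c\in(0,1],\qquad x_i(S)=\mathbf 1[S\cap R_i\neq\emptyset].$$
We say that $S$ *covers* sample $i$ if $x_i(S)=1$. Conditioning on $v_i$ gives, for every fixed $S$,
$$\mathbb E[w_i\,x_i(S)]=\frac{I_q(S)}{nc}.\tag{1}$$
Given $l$ independent samples, define
$$F(S)=\sum_{i=1}^l w_i\,x_i(S),\qquad \hat I_q(S)=\frac{nc}{l}F(S).$$
The *greedy algorithm* starts from the empty set and, $k$ times, adds a new node that increases $F$ the most. Ties are broken arbitrarily.

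#### 2.2.2 Sample Sizes

Let
$$\Lambda_k(\epsilon,\delta)=\frac{2\gamma\,nc}{\epsilon^2}\ln\frac{\binom nk}{\delta},$$
which decreases in both $\epsilon$ and $\delta$. Write $a=\ln(2/\delta)$ and $b=\ln(2\binom nk/\delta)$. Given a lower bound $L$ on the optimum, the sample size prescribed in [1, Lemma 7] is
$$l_k(\epsilon,\delta,L)=\left\lceil\frac{2nc\,(\gamma\sqrt a+\sqrt{\gamma b})^2}{\epsilon^2L}\right\rceil=\left\lceil\frac{\Lambda_k(\epsilon',\delta/2)}{L}\right\rceil,\qquad \epsilon'=\frac{\epsilon}{1+\sqrt{\gamma a/b}}.\tag{2}$$
The number $\epsilon'$ is called $\epsilon_2$ in [1]. We only use the fact that $0<\epsilon'\le\epsilon$.

#### 2.2.3 The RIS-DA Index

The parameters satisfy $0<\epsilon_0,\epsilon<\gamma$ and $0<\delta_0<\delta<1$. (For $\epsilon\ge\gamma$ the approximation guarantee is trivial.) A finite nonempty set $P\subseteq Q$ of *pivots* is chosen before any sampling. Algorithms 3–5 of [1] and the query procedure work as follows.

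1. **Pivots.** For each $p\in P$ and $k\le k_{\max}$, compute a deterministic number $B_p^k\in(0,OPT_p^k]$. (In [1] this is the influence of one particular $k$-set along paths of at most two edges.) Run the greedy algorithm for $(p,k)$ on the first $l_k(\epsilon_0,\delta_0,B_p^k)$ samples of a sample stream. Store the estimate $H_p^k=\hat I_p(S_p^k)$ of its output $S_p^k$. It is positive because $v_i\in R_i$.

2. **Lower bounds.** With $\epsilon_0'$ obtained from $(\epsilon_0,\delta_0,k)$ as in (2), define
$$L^k(p,q)=\frac{\gamma-\epsilon_0}{\gamma-\epsilon_0+\epsilon_0'}\;e^{-\alpha d(p,q)}\,H_p^k .$$

3. **Index.** Let $q_p$ be a point furthest from $p$ in the closed Voronoi cell of $p$ within $Q$. Store the first $\max_{p,k}l_k(\epsilon,\delta-\delta_0,L^k(p,q_p))$ samples of a new, independent stream.

4. **Query.** Given $(q,k)$, let $p$ be a pivot nearest to $q$. Run the greedy algorithm on the first $l_k(\epsilon,\delta-\delta_0,L^k(p,q))$ stored samples.

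## 3 Sample Size Analysis

In this section the query $(q,k)$ is fixed. Section 3.1 is deterministic, and Section 3.2 contains the probability estimate.

### 3.1 A Product Inequality for the Greedy Algorithm

Fix any samples. Let $S$ be the greedy output and $T$ any $k$-set, and write $x_i=x_i(S)$ and $y_i=x_i(T)$. We begin with two classical inequalities [5], [6].

**Lemma 1.** *We have $\sum_i w_i(x_i-\gamma y_i)\ge0$ and $\sum_i w_i(x_i-y_i+x_iy_i)\ge0$.*

*Proof:* Let $S_j$ be the greedy set after $j$ steps, and let $u_j$ be the total weight of the samples covered by $T$ but not by $S_j$. At most $k$ unselected nodes cover all these samples, so
$$F(S_{j+1})-F(S_j)\ge u_j/k\qquad(0\le j<k).$$
Since $u_j\ge F(T)-F(S_j)$, induction gives $F(T)-F(S)\le(1-1/k)^kF(T)\le F(T)/e$. This is the first claim. Since $u_j\ge u_k$, summing over $j$ gives $F(S)\ge u_k=\sum_iw_iy_i(1-x_i)$. This is the second. □

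**Lemma 2.** *Let $0<t\le1$ and $r=\gamma(t-t^2/2)$. Then*
$$\prod_i(1+tx_i-ry_i)^{w_i}\ge1 .$$

*Proof:* Note that $0<r<t\le 1$. As $(1-t/2)(1+t)\le9/8$ and $e<25/9$, we have $r(1+2t/e)\le r(1+t)\le\frac98\gamma t\le 2t/e$. Rearranging gives
$$\frac r2\le\frac{r}{2(1-r)}\le\frac te .$$
The inequality $\ln(1+z)\ge z-z^2/2$ for $z\ge0$, and the power series of $\ln(1-r)$, now give
$$\begin{aligned}
\ln(1+t)&\ge r/\gamma,\\
\ln(1+t-r)&\ge r/\gamma+rt-r(1+r/2)\ \ge\ r/\gamma+rt-r(1+t/e),\\
\ln(1-r)&\ge-r-\frac{r^2}{2(1-r)}\ \ge\ -r(1+t/e).
\end{aligned}$$
In other words, for all $x,y\in\{0,1\}$,
$$\frac1r\ln(1+tx-ry)\ \ge\ \frac x\gamma+txy-\Big(1+\frac te\Big)y\ =\ \Big(\frac1\gamma-t\Big)(x-\gamma y)+t\,(x-y+xy).$$
Both coefficients $1/\gamma-t$ and $t$ are positive. Substitute $(x_i,y_i)$, multiply by $w_i$, sum over $i$, and apply Lemma 1. □

### 3.2 From the Product to the Sample Size

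**Lemma 3.** *Let $(w_i,z_i)$, $1\le i\le l$, be i.i.d. bounded pairs with $0\le w_i\le1$ and $z_i>-1$. For every real $u$,*
$$\Pr\Big[\prod_i(1+z_i)^{w_i}\ge e^u\Big]\le\exp\big(l\,\mathbb E[w_1z_1]-u\big).$$

*Proof:* Bernoulli's inequality gives $(1+z_i)^{w_i}\le1+w_iz_i$. Hence the product has expectation at most $(1+\mathbb E[w_1z_1])^l\le\exp(l\,\mathbb E[w_1z_1])$. Apply Markov's inequality. □

Part (a) below is the approximation guarantee. Part (b) is needed only for the pivots.

**Theorem 1.** *Fix a query $(q,k)$, numbers $0<\epsilon<\gamma$ and $0<\delta<1$, and an integer $l\ge\Lambda_k(\epsilon,\delta)/OPT_q^k$. For $l$ independent samples, each of the following holds with probability at least $1-\delta$.*

*(a) The greedy output $S$ satisfies $I_q(S)>(\gamma-\epsilon)\,OPT_q^k$.*

*(b) Every $k$-set $S$ satisfies $(1-\epsilon/\gamma)\,\hat I_q(S)\le OPT_q^k$.*

*Proof:* Put $t=\epsilon/\gamma$ and $\mu=OPT_q^k/(nc)$. The hypothesis on $l$ says that
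$$\exp(-l\mu\gamma t^2/2)\le\delta\Big/\binom nk .\tag{3}$$

(a) Fix an optimal $k$-set $T$ and a *poor* $k$-set $S$, meaning that $I_q(S)\le\gamma(1-t)\,OPT_q^k$. Let $z_i=t\,x_i(S)-r\,x_i(T)$, with $r$ as in Lemma 2. By (1),
$$\mathbb E[w_1z_1]\le t\gamma(1-t)\mu-r\mu=-\mu\gamma t^2/2.\tag{4}$$
If the greedy algorithm returns $S$, then $\prod_i(1+z_i)^{w_i}\ge1$ by Lemma 2. By Lemma 3 with $u=0$ and (3), this has probability at most $\delta/\binom nk$. Sum over the poor sets.

(b) Fix a $k$-set $S$ and let $z_i=t\,x_i(S)$, so that $\mathbb E[w_1z_1]\le t\mu$. If $S$ violates (b), then $F(S)>l\mu/(1-t)$, and so
$$\ln\prod_i(1+z_i)^{w_i}=F(S)\ln(1+t)\ge l\mu\,\frac{t-t^2/2}{1-t}\ge l\mu\,(t+t^2/2).$$
By Lemma 3 and (3), this has probability at most $\exp(-l\mu t^2/2)\le\delta/\binom nk$. Sum over $S$. □

By (2), part (a) contains the sample size bound of [1, Lemma 7].

## 4 Index Construction

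It remains to check that RIS-DA supplies as many samples as Theorem 1 requires.

### 4.1 Lower Bound from a Pivot

**Lemma 4.** *For a fixed pivot $p$ and query $(q,k)$, we have $L^k(p,q)\le OPT_q^k$ with probability at least $1-\delta_0$.*

*Proof:* By (2), Step 1 uses a deterministic number of samples that is at least $\Lambda_k(\epsilon_0',\delta_0)/OPT_p^k$. Apply Theorem 1(b) to the query $(p,k)$. Since $\epsilon_0'\le\epsilon_0$, with probability at least $1-\delta_0$ we have
$$\frac{\gamma-\epsilon_0}{\gamma-\epsilon_0+\epsilon_0'}\,H_p^k\le\Big(1-\frac{\epsilon_0'}{\gamma}\Big)H_p^k\le OPT_p^k .$$
The triangle inequality gives $e^{-\alpha d(p,q)}w(v,p)\le w(v,q)$ for every node $v$. Hence $e^{-\alpha d(p,q)}OPT_p^k\le OPT_q^k$, and the claim follows. □

### 4.2 Guarantee of the Index

**Theorem 2 (RIS-DA guarantee, [1, Lemma 9]).** *In the setting of Section 2, fix any query $(q,k)$. The index always contains the samples requested in Step 4. With probability at least $1-\delta$ over the two sample streams, the returned set $S$ satisfies*
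$$I_q(S)>(1-1/e-\epsilon)\,OPT_q^k .$$
*The same holds if Steps 3 and 4 use $\lceil\Lambda_k(\epsilon,\delta-\delta_0)/L\rceil$ in place of $l_k(\epsilon,\delta-\delta_0,L)$.*

*Proof:* Let $p$ be the pivot chosen for $q$. Then $d(p,q)\le d(p,q_p)$, so $L^k(p,q)\ge L^k(p,q_p)$. Either sample size is nonincreasing in $L$, so Step 4 requests no more samples than Step 3 stores.

Now condition on the pivot stream. The number $l$ of requested samples is then fixed, and these are the first $l$ samples of an independent stream. If $L^k(p,q)\le OPT_q^k$, then $l\ge\Lambda_k(\epsilon,\delta-\delta_0)/OPT_q^k$ for either choice of sample size. In that case Theorem 1(a) bounds the conditional failure probability by $\delta-\delta_0$. By Lemma 4, the other case has probability at most $\delta_0$. The total is at most $\delta$. □

## 5 Comparison

### 5.1 Structure of the Proofs

Table 1 compares the two proofs of the approximation bound. Both use the greedy guarantee and a union bound over $k$-sets.

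| | Analysis of [1], [4] | This paper |
|---|---|---|
| Failure events | Optimum underestimated, or a poor set overestimated | A poor set has product at least $1$ |
| Tail bounds | Upper and lower Chernoff bounds | Markov's inequality |
| Error parameters | $\epsilon_1,\epsilon_2,\delta_1,\delta_2$, then a balancing equation | $t=\epsilon/\gamma$ |
| Deterministic input | First inequality of Lemma 1 | Both inequalities of Lemma 1, and Lemma 2 |
| Sample size, in units of $2nc/(\epsilon^2OPT)$ | $(\gamma\sqrt a+\sqrt{\gamma b})^2$ | $\gamma(b-\ln2)$ |

*TABLE 1. The two analyses*

The added work is one sentence in Lemma 1 and the three logarithm estimates in Lemma 2. It replaces both Chernoff bounds, their two applications, and the balancing step. The pivot estimate uses the same Lemma 3.

The saving in samples is a constant factor. For $n=10^6$ and $\delta=1/n$, it is about $2.5$ when $k=1$ and about $1.35$ when $k=30$.

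### 5.2 Sample Sizes Chosen from the Data

The following by-product is not needed for Theorem 2. It uses Ville's inequality [7], [8]: a nonnegative supermartingale with $M_0=1$ satisfies $\Pr[\exists j:M_j\ge s]\le1/s$ for every $s>0$.

**Corollary 1.** *Fix $(q,k)$, $\epsilon$ and $\delta$ as in Theorem 1, and an infinite stream of independent samples. With probability at least $1-\delta$, conclusion (a) holds for the first $l$ samples simultaneously for all $l\ge\Lambda_k(\epsilon,\delta)/OPT_q^k$.*

*Proof:* For a poor set $S$, take $z_i$ as in the proof of (a), and let $\kappa=\mu\gamma t^2/2$. By Bernoulli's inequality and (4), $M_j=e^{j\kappa}\prod_{i\le j}(1+z_i)^{w_i}$ is a nonnegative supermartingale. If the greedy algorithm returns $S$ for some such $l$, then $M_l\ge\binom nk/\delta$ by Lemma 2 and (3). Apply Ville's inequality and sum over the poor sets. □

For unit weights, this implies inequality (6) of Chen [9], the step he identifies as missing when IMM uses a random number of samples.

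## 6 Related Work

**Reverse Influence Sampling.** The sampling method and the unweighted form of (1) are due to Borgs et al. [3]. The problem, the weighted estimator, the pivots, the triangle inequality step and the Voronoi construction are due to Wang et al. [1]. Their heuristic MIA-DA is not considered here.

The closest earlier analysis is that of IMM [4], which is the origin of (2). Another common argument bounds the estimation error of all $k$-sets uniformly. It appears in [3], [10] and in the recent nearly linear time algorithms of Zhang [11] and Seddighin [12]. That argument is short, but it needs more samples than (2) provides. For example, the coefficient of $nb/(\epsilon^2OPT)$ is $8+2\epsilon$ in [10], whereas in (2), with $c=1$, it lies between $1.26$ and $4.08$. It therefore does not give Theorem 2.

**Greedy Inequalities and Product Bounds.** The first inequality of Lemma 1 is due to Nemhauser, Wolsey and Fisher [5]. The second is the inequality behind the factor $1/2$ of Fisher, Nemhauser and Wolsey [6]. Schoenebeck et al. [13] study, for a different purpose, the structure of coverage instances on which the greedy bound is nearly tight, including the overlap with the optimum.

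Lemma 3 is the standard exponential moment step, written in the product form used for testing by betting [14]. Comparing a candidate directly with the optimum to reduce variance is familiar in statistical learning [15], and the passage to Corollary 1 is the standard one described in [8]. To our knowledge, the new points are Lemma 2, the proof built on it, and the sample size in Theorem 1(a).

## 7 Conclusion

On every collection of samples, the greedy set satisfies a product inequality against every competing $k$-set. For a fixed query, a poor set is exponentially unlikely to satisfy that inequality against the optimum. This proves the RIS-DA guarantee with its original constants and without splitting the error, and it permits a smaller index.
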